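# Agnostic Learning of Quadratic-Index Models with Queries in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Many predictors depend on their input only through a few quadratic forms, possibly of full rank. With Gaussian inputs and arbitrary labels, published algorithms for these models need time $d^{\mathrm{poly}(1/\varepsilon)}$ to reach excess error $\varepsilon$, even for a single quadratic threshold function and even with label queries. We show that queries allow an exponential improvement. Arbitrary Boolean functions of $m$ quadratic threshold functions can be learned to error $\mathrm{opt}+\varepsilon$ in time $d^{C}\exp((m\log(1/\varepsilon))^{C})$, where $C$ is universal. The same holds for regression with an unknown bounded Lipschitz link. No rank or non-degeneracy condition is needed. The main tool is a quadratic Goldreich–Levin algorithm for Gaussian space. It recovers the matrix of a correlated quadratic phase up to an error of low rank plus an error of small Frobenius norm, and then treats the two errors separately.

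## 1 Introduction

Functions of a few hidden features are a standard model of feature learning. Their theory is well developed for linear features, but much less so for nonlinear ones. The first nonlinear case is quadratic, and it includes ellipsoids, quadratic discriminants and attention scores. With arbitrary labels, this case poses two questions. Can the exponent of the dimension be made independent of the accuracy? And can the running time be subexponential in the inverse accuracy?

Earlier results fall into three groups.

- *Random examples, arbitrary labels.* Polynomial regression learns functions of $m$ degree-2 polynomial threshold functions (PTFs) in time $d^{\mathrm{poly}(m/\varepsilon)}$ [1, 2, 3]. Statistical-query algorithms need $d^{\mathrm{poly}(1/\varepsilon)}$ already for one halfspace [4].
- *Random examples, noiseless labels.* Diakonikolas, Kane, Ma, Ren and Tran [5] learn intersections of $m$ degree-2 PTFs in time $d^{O(m)}2^{O_m(\log^3(1/\varepsilon))}$. They prove a $d^{\Omega(m)}$ statistical-query lower bound, and ask which functions of a few nonlinear features are efficiently learnable.
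- *Queries, arbitrary labels.* Diakonikolas, Kane, Kontonis, Tzamos and Zarifis [6] learn functions of $m$ halfspaces in time $\mathrm{poly}(d)\,2^{\mathrm{poly}(m/\varepsilon)}$. Their method covers a PTF only if it depends on a low-dimensional subspace. They give evidence that proper learners need the exponential factor, and leave the improper case open.

We answer both questions affirmatively for quadratic features in the query model. By Fourier expansion and boosting, it suffices to predict the labels slightly better than chance whenever they correlate with a quadratic phase $e^{iq}$. Over $\mathbb F_2^n$, this is the quadratic Goldreich–Levin problem [7, 8, 9]. Gaussian space presents two further obstacles.

One obstacle is that translations do not preserve the measure, so the usual averaging over a random subspace is unavailable. We average instead over normalized signed sums of a few Gaussian vectors. This suppresses distant frequencies and locates a linear phase with dimension-free accuracy.

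The other obstacle is that $q$ is not identifiable. If the labels vanish outside a thin slab around $x_1=0$, adding $x_1(w\cdot x)$ to $q$ hardly changes the correlation for a wide range of $w$. We show that such ambiguities have low rank, and that a pairwise symmetry test removes every other large error.

The paper makes two contributions.

- **An agnostic learner** for functions of $m$ arbitrary quadratic forms. Its running time is a fixed polynomial in $d$ and quasi-polynomial in $1/\varepsilon$ and in the Lipschitz constant of the link.
- **A quadratic Goldreich–Levin algorithm in Gaussian space**, which uses only sampling, averaging and one ridge regression.

Section 2 defines the models and states the main results. Sections 3 and 4 describe the decoding of linear and quadratic phases. All proofs are in the appendices.

## 2 Quadratic-index models and their agnostic learnability

Let $\gamma=\mathcal N(0,I_d)$. A *quadratic* is a real polynomial $q(x)=\frac12x^\top Ax+b\cdot x+c$ with $A$ symmetric. Let $\mathcal F_{m,\Lambda}$ be the class of functions

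$$F(x)=G(q_1(x),\dots,q_m(x)),$$

where the $q_i$ are quadratics with $\mathbb E_\gamma q_i^2\le1$ and $G:\mathbb R^m\to[-1,1]$ is $\Lambda$-Lipschitz. The learner knows neither $G$ nor the $q_i$.

**Assumption 1.** The labels are given by a measurable function $y:\mathbb R^d\to[-1,1]$, which the learner may query at any point. Errors are measured under $\gamma$.

**Remark.** This is the query model of [6], with bounded labels. Nothing relates $y$ to $\mathcal F_{m,\Lambda}$. Running times count operations on real numbers, with unit cost for queries, elementary functions, and Gaussian or uniform samples. Throughout, $C$ denotes a universal constant that may change between occurrences.

**Theorem 1.** *Let $m,\Lambda\ge1$ and $0<\varepsilon\le1/8$. Under Assumption 1, there is an algorithm with running time*

$$d^{C}\exp\big((m\log(\Lambda/\varepsilon))^{C}\big)$$

*that returns $h:\mathbb R^d\to[-1,1]$ such that, with probability at least $0.99$, every $F\in\mathcal F_{m,\Lambda}$ satisfies*

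$$\mathbb E(y-h)^2\le\mathbb E(y-F)^2+\varepsilon,\qquad \mathbb E[y\,\mathrm{sgn}\,h]\ge\mathbb E[yF]-\varepsilon .$$

*The function $h$ can be evaluated within the same time bound, without queries.*

The dependence on $\Lambda$ is mild enough to accommodate discontinuous links.

**Corollary 1.** *Suppose that $y$ takes values in $\{\pm1\}$. Let $\mathrm{opt}$ be the infimum of $\mathbb P[y\ne g(\mathrm{sgn}\,q_1,\dots,\mathrm{sgn}\,q_m)]$ over all quadratics $q_i$ and all $g:\{\pm1\}^m\to\{\pm1\}$. A classifier with error at most $\mathrm{opt}+\varepsilon$ can be found with probability $0.99$ in time $d^{C}\exp((m\log(1/\varepsilon))^{C})$.*

The time is thus polynomial in $d$ whenever $m$ and $\log(1/\varepsilon)$ are at most a small fixed power of $\log d$. Exponential dependence on $m$ is unavoidable, since the class contains every Boolean function of $\mathrm{sgn}\,x_1,\dots,\mathrm{sgn}\,x_m$.

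**Example (attention networks).** Arrange $x$ as a token matrix $X_0$, and set

$$X_j=X_{j-1}+\sum_{a}\mathrm{softmax}\big(X_{j-1}S_{ja}X_{j-1}^\top\big)X_{j-1}V_{ja},\qquad j=1,\dots,M .$$

Let the output be a 1-Lipschitz function of $X_MSX_M^\top$ with values in $[-1,1]$. Fix the numbers of tokens, heads and layers, and let all weights have operator norm at most $W\ge1$. Xu, Sagitova, Zdeborová and Krzakala [10] show that the output is a function of finitely many quadratic forms. Theorem 1 then learns these networks agnostically, in square loss, in time $\exp(O(\log^C(dW/\varepsilon)))$; see Appendix B.4.

These results rest on a weak learner for phases. From now on $y$ may be complex, with $|y|\le1$. Write

$$\hat y(q):=\mathbb E[y\,e^{-iq}],\qquad [q]:=\big(\|A\|_F^2+|b|^2\big)^{1/2}.$$

Given $0<\delta\le1/2$ and $R\ge4$, set $\ell:=\log(R/\delta)\ge2$.

**Theorem 2.** *There is a query algorithm that, given $\delta$ and $R$, runs in time $d^Ce^{\ell^C}$ and returns $\varphi:\mathbb R^d\to\mathbb C$ with $|\varphi|\le1$, computable in the same time without queries. If $|\hat y(q)|\ge\delta$ for some quadratic with $[q]\le R$, then*

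$$\mathbb P\Big(\big|\mathbb E[y\bar\varphi]\big|\ge e^{-\ell^C}\Big)\ge e^{-\ell^C}.$$

Appendix B derives Theorem 1 from Theorem 2. It uses distribution-specific boosting [11, 12], with stopping conditions as in [13].

## 3 Decoding of linear phases

We first need to locate a large linear frequency with a Euclidean error that does not grow with $d$. Constant accuracy in each coordinate would not be enough.

**Proposition 1.** *There is a query algorithm that runs in time $d^Ce^{C\ell}$ and returns a random $\hat w$ with $|\hat w|\le R$. For every $w$ with $|w|\le R$ and $|\hat y(w\cdot x)|\ge\delta$,*

$$\mathbb P\big(|\hat w-w|\le C\ell\big)\ge e^{-C\ell^2}.$$

The algorithm draws a standard Gaussian matrix $a\in\mathbb R^{d\times s}$ with $s=O(\ell)$, makes a random guess $c$ for $a^\top w$, and forms

$$\Phi(x):=\mathbb E_\theta\Big[y\Big(\frac{x+a\theta}{\sqrt2}\Big)e^{-ic\cdot\theta/\sqrt2}\Big],\qquad\theta\sim\mathrm{Unif}\{\pm s^{-1/2}\}^s.\tag{1}$$

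For a correct guess, $\Phi$ is $e^{iw\cdot x/\sqrt2}$ times a slowly varying function, so its mean frequency reveals $w$. The guess imitates Rackoff's proof of the Goldreich–Levin theorem [7]. Normalized Gaussian combinations were used for dimension reduction in [14]. Appendix C contains the proof.

## 4 Decoding of quadratic phases

### 4.1 Recovery up to low rank

As in the finite-field setting [8], we pass to multiplicative derivatives:

$$y_v(u):=y\Big(\frac{u+v}{\sqrt2}\Big)\,\overline{y\Big(\frac{u-v}{\sqrt2}\Big)}.$$

If $y$ correlates with $e^{iq}$, then $y_v$ correlates with $e^{iu\cdot Av}$ for a noticeable fraction of $v$. Proposition 1 therefore yields pairs $(v,\xi)$, a small fraction of which satisfy $\xi\approx Av$.

Because $A$ is symmetric, two such pairs obey $v'\cdot\xi\approx v\cdot\xi'$. We guess a few good pairs and discard every pair that is inconsistent with them. This parallels the conditioning on guessed stabilizers in [15], which also underlies [9]. The residual $\xi-Av$ of almost every surviving pair is close to one fixed low-dimensional subspace, and regression on the survivors gives the following.

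**Proposition 2.** *There is a query algorithm that runs in time $d^Ce^{C\ell^2}$ and returns a symmetric $\hat A$ with $\|\hat A\|_F\le e^{C\ell}$. Suppose that $|\hat y(q)|\ge\delta$ and $[q]\le R$, and let $A$ be the matrix of $q$. With probability at least $e^{-C\ell^6}$, there are symmetric $A_{\rm low},A_{\rm small}$ with*

$$A-\hat A=A_{\rm low}+A_{\rm small},\qquad\operatorname{rank}A_{\rm low}\le C\ell^2,\qquad\|A_{\rm small}\|_F\le C\ell^2 .$$

### 4.2 Phases of small norm

The low-rank error can be expanded into linear phases, one of which is then located by Proposition 1. What remains is a quadratic of polylogarithmic norm and arbitrary rank. Polynomial regression would handle it in time $d^{\mathrm{poly}(\ell)}$. To keep the exponent of $d$ fixed, we build the predictor from gradients and Hessians of the smoothed labels at random points. Gradients were used in this way for linear features in [6, 16].

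**Proposition 3.** *Given $K\ge2$, there is a query algorithm that runs in time $d^Ce^{K^C}$ and returns $\varphi$ with $|\varphi|\le1$, computable in the same time without queries. If $|\hat y(r)|\ge e^{-K}$ for some quadratic with $[r]\le K$, then $|\mathbb E[y\bar\varphi]|\ge e^{-K^C}$ with probability at least $e^{-K^C}$.*

Appendix D proves both propositions and combines them into Theorem 2.

## 5 Conclusion and future work

With queries, functions of a few arbitrary quadratic forms can be learned agnostically in time polynomial in the dimension and quasi-polynomial in the inverse accuracy. The learner is improper, and the constant $C$ is large and has not been optimized.

Two questions remain. The first is whether the time can be fully polynomial for fixed $m$. The second concerns degree three and higher. There the derivatives are themselves determined only up to low-rank errors, which the pairwise test does not tolerate.

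## A Notation

For vectors and tensors, $|\cdot|$ is the Euclidean norm, $X\cdot Y$ is the bilinear contraction, and $\langle X,Y\rangle=X\cdot\bar Y$. For functions, $\|\cdot\|$ is the $L^2(\gamma)$ norm. We set $\mathrm{sgn}\,0=1$, and $\mathrm{clip}$ is the projection onto $[-1,1]$. Any undefined step of an algorithm returns zero.

The Hermite tensors are defined by $e^{z\cdot x-|z|^2/2}=\sum_jH_j(x)\cdot z^{\otimes j}/j!$. For $g\in L^2(\gamma)$, put $Y_j=\mathbb E[gH_j]$. The degree-$j$ part $g^{=j}$, and any tensor $X$ of order $j$, satisfy

$$g^{=j}=\frac{Y_j\cdot H_j}{j!},\qquad\|g^{=j}\|^2=\frac{|Y_j|^2}{j!},\qquad\|X\cdot H_j\|\le\sqrt{j!}\,|X|.\tag{2}$$

If $x,x'$ are $\rho$-correlated standard Gaussian vectors, then

$$\mathbb E\big[g(x)\overline{g(x')}\big]=\sum_j\rho^j\|g^{=j}\|^2.\tag{3}$$

We write $Tg(x)=\mathbb E_{z\sim\gamma}\,g((x+z)/\sqrt2)$, so that $Tg=\sum_j2^{-j/2}g^{=j}$.

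We often use the reverse Markov inequality: if $X\le B$ and $\mathbb EX\ge a>0$, then $\mathbb P(X\ge a/2)\ge a/(2B)$.

## B Theory in Section 2

### B.1 Trigonometric approximation

**Lemma 1.** *Let $\Lambda\ge1$, $0<\varepsilon\le1/2$ and $B=m/\varepsilon$. Let $G:\mathbb R^m\to\mathbb C$ satisfy $|G|\le1$ and be $\Lambda$-Lipschitz on $[-B,B]^m$. There is a finite sum $P(z)=\sum_\omega c_\omega e^{i\omega\cdot z}$ with*

$$|\omega|\le(m\Lambda/\varepsilon)^{C},\qquad\sum_\omega|c_\omega|\le(m\Lambda/\varepsilon)^{Cm},$$

*such that $\mathbb E|G(z)-P(z)|\le3\varepsilon$ for every random vector $z$ with $\max_i\mathbb Ez_i^2\le1$.*

*Proof.* Extend the restriction of $G$ to the cube by reflections. The extension is $\Lambda$-Lipschitz and $4B$-periodic in each variable. Let $P$ be its convolution with the product Fejér kernel of order $N$. Then $|P|\le1$, and $P$ has at most $(2N+1)^m$ coefficients, each of modulus at most 1.

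The kernel has mean displacement $O(B/\sqrt N)$ in each coordinate. Hence $|G-P|=O(\Lambda mB/\sqrt N)\le\varepsilon$ on the cube, for some $N=(m\Lambda/\varepsilon)^{O(1)}$. Finally, $z$ leaves the cube with probability at most $m/B^2\le\varepsilon$. ∎

### B.2 Proof of Theorem 1

Set $\delta=\varepsilon(m\Lambda/\varepsilon)^{-Cm}$ and $R=4m(m\Lambda/\varepsilon)^C$, with $C$ from Lemma 1. Then $\ell=O(m\log(m\Lambda/\varepsilon))$. Let $\sigma\le\varepsilon$ be the advantage and success probability guaranteed by Theorem 2.

**Step 1: The iteration.** Start from $h=0$. In each round, run the algorithm of Theorem 2 on $(y-h)/2$, independently $\sigma^{-O(1)}$ times. The candidates of the round are $\pm h$, $\pm\mathrm{sgn}\,h$, and $\pm\mathrm{Re}\,\varphi$, $\pm\mathrm{Im}\,\varphi$ for each output $\varphi$.

For each candidate $f$, estimate $\mathbb E[(y-h)f]$ to within $\sigma/4$. If some estimate is at least $3\sigma/4$, replace $h$ by $\mathrm{clip}(h+\sigma f/2)$. Otherwise stop.

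Clipping cannot increase $|y-h|$. With accurate estimates, each update therefore lowers $\|y-h\|^2$ by at least $\sigma^2/4$, so we may cap the number of rounds at $4/\sigma^2+1$. With $\sigma^{-O(1)}$ repetitions and samples, the following holds in all rounds with probability $0.99$: every estimate is accurate, and some run succeeds whenever the hypothesis of Theorem 2 holds.

To evaluate $h$, we replay the updates. Each $\varphi$ is explicit, so the total time is $d^Ce^{\ell^C}$.

**Step 2: The final state.** A successful run gives a candidate with $\mathbb E[(y-h)f]\ge\sigma$, which forces an update. At termination, therefore,

$$|\mathbb E[(y-h)h]|\le\varepsilon,\qquad|\mathbb E[(y-h)\,\mathrm{sgn}\,h]|\le\varepsilon,\qquad\sup_{[q]\le R}|\mathbb E[(y-h)e^{iq}]|\le2\delta .$$

Let $F=G(q_1,\dots,q_m)\in\mathcal F_{m,\Lambda}$. Since $[q_i]^2\le2\,\mathrm{Var}\,q_i\le2$, every frequency in Lemma 1 satisfies $[\sum_i\omega_iq_i]\le R$. Thus

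$$|\mathbb E[(y-h)F]|\le6\varepsilon+2\delta\sum_\omega|c_\omega|\le8\varepsilon.$$

It follows that

$$\|y-F\|^2\ge\|y-h\|^2+2\,\mathbb E[(y-h)(h-F)]\ge\|y-h\|^2-18\varepsilon,$$

$$\mathbb E[y\,\mathrm{sgn}\,h]\ge\mathbb E|h|-\varepsilon\ge\mathbb E[hF]-\varepsilon\ge\mathbb E[yF]-9\varepsilon .$$

Replacing $\varepsilon$ by $\varepsilon/18$ proves the theorem. ∎

### B.3 Proof of Corollary 1

Replace any $q_i\equiv0$ by 1, and normalize so that $\|q_i\|=1$. The Carbery–Wright inequality [17] gives $\mathbb P(|q_i|\le t)\le C\sqrt t$.

Extend $g$ multilinearly to $[-1,1]^m$, and put $G(z)=g(\mathrm{clip}(z_1/t),\dots,\mathrm{clip}(z_m/t))$. This link is $(\sqrt m/t)$-Lipschitz. For $t=(\varepsilon/(2Cm))^2$, the function $G(q_1,\dots,q_m)$ differs from $g(\mathrm{sgn}\,q_1,\dots,\mathrm{sgn}\,q_m)$ with probability at most $\varepsilon/2$.

Theorem 1 now gives $\mathbb E[y\,\mathrm{sgn}\,h]\ge1-2\,\mathrm{opt}-2\varepsilon$, which is the claim. ∎

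### B.4 Attention networks

We use the expansion from [10]. By induction, $X_j=\sum_\pi C_{j,\pi}X_0V_\pi$ with $O(1)$ terms. Here $V_\pi$ is a product of value matrices and $C_{j,\pi}$ is a product of softmax matrices. Every score matrix thus has the form

$$\sum_{\pi,\pi'}C_{j,\pi}\big(X_0V_\pi SV_{\pi'}^\top X_0^\top\big)C_{j,\pi'}^\top.$$

The output is therefore $G_0(q_1,\dots,q_m)$, with $m=O(1)$ and $\|q_i\|\le D=(dW)^{O(1)}$.

The function $G_0$ is a fixed composition of sums, products, softmaxes and the readout. It is therefore $B^{O(1)}$-Lipschitz on $[-B,B]^m$ for $B\ge2$. Clipping its arguments at $B=D\sqrt{m/\varepsilon}$ changes the output with probability at most $\varepsilon$, and the square loss by at most $4\varepsilon$. After rescaling, the clipped function lies in $\mathcal F_{m,\Lambda}$ with $\Lambda=(dW/\varepsilon)^{O(1)}$.

## C Theory in Section 3

### C.1 Proof of Proposition 1

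Set $s=\lceil32\ell\rceil$ and $t=R^{-2}$. Draw $a$, draw $c$ uniformly from $[-e^{C\ell},e^{C\ell}]^s$, and define $\Phi$ by (1). One evaluation of $\Phi$ costs $2^s=e^{O(\ell)}$ queries.

For independent $u,v\sim\gamma$, let $x_\pm=\sqrt{1-t^2}\,u\pm tv$ and

$$N:=\mathbb E|\Phi(u)|^2,\qquad M:=\mathbb E\big[v\,\Phi(x_+)\overline{\Phi(x_-)}\big].$$

The algorithm estimates $N$ and $M$ by sampling. It returns the projection of $\mathrm{Im}\,M/(\sqrt2\,tN)$ onto the ball of radius $R$.

In Steps 1 and 2, we assume exact expectations and $c=a^\top w$. Put $g=ye^{-iw\cdot x}$. Then

$$\Phi(x)=e^{iw\cdot x/\sqrt2}g_a(x),\qquad g_a(x):=\mathbb E_\theta\,g\Big(\frac{x+a\theta}{\sqrt2}\Big).$$

**Step 1: The function $g_a$ varies slowly.** Let $\Delta^2=\mathbb E_{u,v}|g_a(x_+)-g_a(u)|^2$ and $W_j=\|g^{=j}\|^2$. Then $\sum_jW_j\le1$ and $W_0\ge\delta^2$.

For independent $\theta,\theta'$, put $\rho=(1+\theta\cdot\theta')/2\in[0,1]$. Let $\beta=(1-\sqrt{1-t^2})/2\le t^2/2$. Applying (3) conditionally on $\theta,\theta'$ gives

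$$\mathbb E_aN=\sum_jW_j\,\mathbb E\rho^j\ge\delta^2,\qquad\mathbb E_a\Delta^2=2\sum_jW_j\,\mathbb E\big[\rho^j-(\rho-\beta)^j\big].$$

By Hoeffding's inequality, $\rho\in[1/4,3/4]$ except with probability $2e^{-s/8}\le2t^2\delta^2$. Choose $J=O(\ell)$ so that $j(3/4)^j\le\delta^2$ for all $j>J$. For $\rho\in[1/4,3/4]$,

$$\rho^j-(\rho-\beta)^j\le2t^2j\rho^j\le2t^2(J\rho^j+\delta^2).$$

For other $\rho$, the difference is at most 2. Hence $\mathbb E_a\Delta^2\le C_1\ell t^2\,\mathbb E_aN$ for a universal $C_1$.

The variable $N-\Delta^2/(2C_1\ell t^2)$ is at most 1 and has mean at least $\delta^2/2$. So, with probability at least $\delta^2/4$ over $a$,

$$N\ge\delta^2/4,\qquad\Delta^2\le2C_1\ell t^2N.\tag{4}$$

**Step 2: The mean frequency.** Assume (4). We have

$$M=\mathbb E\big[v\,e^{i\sqrt2\,tw\cdot v}g_a(x_+)\overline{g_a(x_-)}\big].$$

Replacing the last two factors by $|g_a(u)|^2$ gives $M_0=i\sqrt2\,tNe^{-t^2|w|^2}w$.

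By Cauchy–Schwarz, the difference $g_a(x_+)\overline{g_a(x_-)}-|g_a(u)|^2$ has $L^1$ norm at most $2\sqrt N\Delta$. It is also bounded by 2. For a real unit vector $e$, split according to whether $|e\cdot v|\le3\sqrt\ell$. Since $e^{-4\ell}\le t\delta^2\le4tN$, this yields

$$|e\cdot(M-M_0)|\le6\sqrt{\ell N}\,\Delta+2e^{-4\ell}\le C\ell tN .$$

Moreover, $|w|(1-e^{-t^2|w|^2})\le t^2R^3\le1$. Therefore $|\mathrm{Im}\,M/(\sqrt2\,tN)-w|\le C\ell$.

**Step 3: Guessing and sampling errors.** By Markov's inequality, $|a^\top w|\le e^{C\ell}-1$ except with probability $\delta^2/8$. Given this bound, and for any fixed constant $C_2$, the guess satisfies $|c-a^\top w|\le e^{-C_2\ell}$ with probability $e^{-O(\ell^2)}$.

Such a guess changes $\Phi$ uniformly by at most $e^{-C_2\ell}$, and it changes $M$ and $N$ by at most twice that amount. With $d\,e^{O(\ell)}$ samples, the estimation errors are also at most $e^{-C_2\ell}$, with probability at least $1/2$.

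Since $|M|\le1$ and $tN\ge e^{-O(\ell)}$, the ratio moves by at most 1 when $C_2$ is large. The final projection does not increase the distance to $w$. ∎

## D Theory in Section 4

### D.1 Dense subsets of Gaussian space

The next lemma says that a dense set can be thin in only a few directions. It plays the role of Chang's lemma [18].

**Lemma 2.** *Let $\nu$ be a probability measure with $\nu\le\gamma/\alpha$. Let $\tau>0$ and $k=\lceil\log_2(4/\alpha)\rceil$.*

*(a) There is a subspace $V$ with $\dim V<k$ such that $\nu(|v\cdot z|>2\tau)>1/(2k)$ whenever $\operatorname{dist}(z,V)>4\tau$.*

*(b) The matrix $\mathbb E_\nu[vv^\top]$ has at most $3\log(2/\alpha)$ eigenvalues below $1/16$.*

*Proof.* (a) Call $z$ thin if $\nu(|v\cdot z|>2\tau)\le1/(2k)$. Greedily choose thin vectors $z_1,z_2,\dots$, each at distance more than $4\tau$ from the span of its predecessors.

Suppose that $k$ vectors can be chosen. The event $\{\max_j|v\cdot z_j|\le2\tau\}$ has $\nu$-measure at least $1/2$. Under $\gamma$, each $v\cdot z_j$ has conditional standard deviation above $4\tau$ given the earlier ones. The same event therefore has $\gamma$-measure at most $(2\pi)^{-k/2}\le\alpha/4$, contradicting $\nu\le\gamma/\alpha$. So the process stops earlier, and we let $V$ be the span of the chosen vectors.

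(b) Let $U$ be the span of the corresponding eigenvectors, with dimension $p\ge1$, and let $v_U$ be the projection of $v$ on $U$. Markov's inequality gives $\nu(|v_U|^2\le p/8)\ge1/2$. On the other hand,

$$\gamma(|v_U|^2\le p/8)\le e^{p/8}\,\mathbb E_\gamma e^{-|v_U|^2}=e^{p/8}3^{-p/2}\le e^{-p/3}.$$

Hence $e^{-p/3}\ge\alpha/2$. ∎

### D.2 Proof of Proposition 2

**Step 1: Noisy samples of $v\mapsto Av$.** For independent $u,v\sim\gamma$, the vectors $(u\pm v)/\sqrt2$ are independent. The values of $q$ at these two points differ by $u\cdot Av+\sqrt2\,b\cdot v$. Consequently,

$$\mathbb E_v\Big|\mathbb E_u\big[y_v(u)e^{-iu\cdot Av}\big]\Big|\ge|\hat y(q)|^2\ge\delta^2 .$$

Let $R_1=2R/\delta$. Since $\mathbb E|Av|^2\le R^2$, with probability at least $\delta^2/4$ the inner modulus is at least $\delta^2/2$ and $|Av|\le R_1$.

To generate a *pair* $(v,\xi)$, draw $v\sim\gamma$ and let $\xi$ be the output of Proposition 1 on $y_v$, with parameters $\delta^2/2$ and $R_1$. Write $z=\xi-Av$, and call the pair an *inlier* if $|z|\le\kappa:=C\ell$.

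A pair is an inlier with probability at least $\alpha:=e^{-C\ell^2}$. The law $\nu$ of $v$, conditional on the pair being an inlier, satisfies $\nu\le\gamma/\alpha$. Without conditioning, $\mathbb E|z|^4\le32R_1^4$.

**Step 2: The symmetry filter.** Take $k$ from Lemma 2, and set

$$\eta=10^{-3}\alpha^2R_1^{-4},\qquad s=\lceil2k\log(1/\eta)\rceil=O(\ell^4).$$

Choose $\tau=C\ell^2$ so large that $4s\alpha^{-1}e^{-\tau^2/(8\kappa^2)}\le\eta$. Let $V$ be the subspace from Lemma 2(a), and call a pair *far* if $\operatorname{dist}(z,V)>4\tau$.

The algorithm generates $s$ anchor pairs $(v_i,\xi_i)$, with residuals $z_i$. It *accepts* a fresh pair if

$$|v_i\cdot\xi-v\cdot\xi_i|\le\tau\quad\text{for all }i\le s .$$

Since $A$ is symmetric,

$$v_i\cdot\xi-v\cdot\xi_i=v_i\cdot z-v\cdot z_i.\tag{5}$$

All anchors are inliers with probability at least $\alpha^s=e^{-O(\ell^6)}$. Condition on this event. The $v_i$ are then independent with law $\nu$, and the fresh pair is independent of the anchors. We bound the two kinds of mistake.

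- *Rejected inliers.* Since $v\sim\gamma$ and $|z_i|\le\kappa$, we have $\mathbb P(|v\cdot z_i|>\tau/2)\le2e^{-\tau^2/(8\kappa^2)}$. For fixed $z$ with $|z|\le\kappa$, the same bound holds for $|v_i\cdot z|$ with an extra factor $1/\alpha$. By (5), the fresh pair is a rejected inlier with probability at most $\eta$.
- *Accepted far pairs.* If a pair is accepted, then either some $|v\cdot z_i|>\tau$, or $|v_i\cdot z|\le2\tau$ for all $i$. The first event has probability at most $\eta$. For a fixed far $z$, the second has probability at most $(1-1/(2k))^s\le\eta$.

By Markov's inequality, with probability at least $1/2$ over the anchors, the two mistakes have total probability at most $6\eta$. Fix such anchors.

A pair is then accepted with probability at least $\alpha/2$, so the law of an accepted $v$ is at most $2\gamma/\alpha$. Let $\Pi$ be the projection onto $V^\perp$. By Cauchy–Schwarz,

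$$\mathbb E\big[|\Pi z|^2\mid\text{accepted}\big]\le16\tau^2+\frac2\alpha\big(32R_1^4\cdot6\eta\big)^{1/2}\le17\tau^2.\tag{6}$$

**Step 3: Ridge regression.** Generate $Cd^2/\alpha^2$ fresh pairs. Let $\hat{\mathbb E}$ denote the average over the accepted ones, and put $\hat\Sigma=\hat{\mathbb E}[vv^\top]$. The algorithm returns the symmetric part $\hat A$ of

$$A_0:=\hat{\mathbb E}[\xi v^\top]\,(\hat\Sigma+R^{-1}I)^{-1}.$$

Given their number, the accepted pairs are i.i.d., and $\mathbb E[|v|^4\mid\text{accepted}]\le6d^2/\alpha$. Chebyshev's inequality, Markov's inequality and (6) show that, with probability at least $1/2$,

$$\big\|\hat\Sigma-\mathbb E[vv^\top\mid\text{accepted}]\big\|_F\le1/32,\qquad\hat{\mathbb E}|\Pi z|^2\le C\tau^2 .$$

Let $(\lambda_j,e_j)$ be the eigenpairs of $\hat\Sigma$, and let $P$ project onto the eigenvectors with $\lambda_j\ge1/32$. Lemma 2(b) and Weyl's inequality give $\operatorname{rank}(I-P)=O(\ell^2)$.

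For any vector-valued function $f$ of a pair, Bessel's inequality gives

$$\sum_{j:\lambda_j>0}\lambda_j^{-1}\big|\hat{\mathbb E}[f\,(v\cdot e_j)]\big|^2\le\hat{\mathbb E}|f|^2.\tag{7}$$

Taking $f=\xi$ shows that $\|A_0\|_F^2\le RR_1^2$ always holds. Next,

$$A-A_0=\big(R^{-1}A-\hat{\mathbb E}[zv^\top]\big)(\hat\Sigma+R^{-1}I)^{-1}.$$

Applying (7) with $f=\Pi z$ yields

$$\|\Pi(A-A_0)P\|_F\le32+\big(32\,\hat{\mathbb E}|\Pi z|^2\big)^{1/2}=O(\ell^2).$$

The matrix $(A-A_0)-\Pi(A-A_0)P$ has rank at most $\dim V+\operatorname{rank}(I-P)=O(\ell^2)$. Taking symmetric parts at most doubles the rank and does not increase the Frobenius norm. ∎

### D.3 Hermite expansion of a quadratic phase

**Lemma 3.** *Let $K\ge2$ and $J=\lceil28K^3\rceil$. Let $\psi=e^{ir}$ for a quadratic $r$ with $[r]\le K$.*

*(a) $\|\psi^{>J}\|\le e^{-K}/2$.*

*(b) There are $c_0\in\mathbb C$, $M\in\mathbb C^{d\times d}$ and $\beta\in\mathbb C^d$, with $|c_0|\le1$ and $|M|,|\beta|\le K$, such that*

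$$\psi^{=j}=c_0\sum_{2j_2+j_1=j}\frac{(M^{\otimes j_2}\otimes\beta^{\otimes j_1})\cdot H_j}{2^{j_2}\,j_2!\,j_1!}.$$

*Proof.* Write $r=\frac12x^\top Ax+b\cdot x+c$.

(a) For $\rho\in(-1,1)$, the vectors $x_\pm=\sqrt{(1+\rho)/2}\,u\pm\sqrt{(1-\rho)/2}\,v$ are $\rho$-correlated, and

$$r(x_+)-r(x_-)=\sqrt{1-\rho^2}\,u\cdot Av+\sqrt{2(1-\rho)}\,b\cdot v .$$

Put $Q_\rho=I+(1-\rho^2)A^2$. Integrating over $u$ and then over $v$ in (3) gives

$$\sum_j\rho^j\|\psi^{=j}\|^2=(\det Q_\rho)^{-1/2}\exp\big(-(1-\rho)\,b^\top Q_\rho^{-1}b\big).$$

On the complex disc $|\rho|^2<1+K^{-2}$, the eigenvalues of $Q_\rho$ have positive real part. The right side is thus analytic there, and the identity extends to the whole disc.

Take $\rho=1+1/(6K^2)$. Then $(\rho^2-1)\|A\|_F^2\le1/2$, so $\det Q_\rho\ge1/2$ and $Q_\rho\succeq I/2$. The sum is at most $\sqrt2\,e^{1/3}\le2$. Hence

$$\|\psi^{>J}\|^2\le2e^{-J/(7K^2)}\le2e^{-4K}\le e^{-2K}/4 .$$

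(b) A Gaussian integral gives

$$\mathbb E\big[\psi(x)e^{z\cdot x-|z|^2/2}\big]=c_0\exp\big(\tfrac12z^\top Mz+\beta\cdot z\big),$$

where $c_0=\mathbb E\psi$, $M=iA(I-iA)^{-1}$ and $\beta=i(I-iA)^{-1}b$. The norm bounds follow from $\|(I-iA)^{-1}\|_{\rm op}\le1$. Comparing terms of degree $j$ in $z$ and using (2) gives the expansion. ∎

### D.4 Proof of Proposition 3

**Step 1: Correlation with a product tensor.** Put $Y_j=\mathbb E[yH_j]$, so that $|Y_j|\le\sqrt{j!}$. For $\psi=e^{ir}$, Lemma 3(a) gives $|\mathbb E[y\,\overline{\psi^{\le J}}]|\ge e^{-K}/2$.

The weights $1/(2^{j_2}j_2!j_1!)$ in Lemma 3(b) sum to $e^{3/2}<5$. So for some $j=2j_2+j_1\le J$, the tensor $Z=(M/K)^{\otimes j_2}\otimes(\beta/K)^{\otimes j_1}$ satisfies

$$|\langle Y_j,Z\rangle|\ge\delta_0:=e^{-K}K^{-J}/10 .$$

The algorithm guesses $(j_1,j_2)$ uniformly from $\{0,\dots,J\}^2$. Assume that the guess is correct. If $j=0$, then $\varphi=1$ works, so let $j\ge1$.

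**Step 2: The factors can be drawn from derivatives.** Let $f=Ty$. For $k\in\{1,2\}$,

$$\nabla^kf(x)=\mathbb E_z\Big[y\Big(\frac{x+z}{\sqrt2}\Big)H_k(z)\Big],\qquad|\nabla^kf(x)|\le\sqrt2.\tag{8}$$

View $\nabla^kf$ as a vector, and put $\Sigma_k=\mathbb E[\nabla^kf\,(\nabla^kf)^*]$. For $k\le j$, let $Y_{(k)}$ be the $d^k\times d^{j-k}$ flattening of the symmetric tensor $Y_j$.

The degree-$(j-k)$ part of $\nabla^kf$ is $2^{-j/2}Y_{(k)}H_{j-k}/(j-k)!$. Different degrees are orthogonal, so

$$Y_{(k)}Y_{(k)}^*\preceq2^JJ!\,\Sigma_k .$$

Define $\eta\in(0,1)$ by $J(2^JJ!\,\eta)^{1/2}=\delta_0/2$. Let $P_k$ project onto the eigenvectors of $\Sigma_k$ with eigenvalue at least $\eta$. Then $\|(I-P_k)Y_{(k)}\|_{\rm op}\le\delta_0/(2J)$.

Put $P=P_2^{\otimes j_2}\otimes P_1^{\otimes j_1}$, and project the factors of $Z$ one at a time. There are at most $J$ factors, each of norm at most 1. Each projection thus changes $\langle Y_j,Z\rangle$ by at most $\delta_0/(2J)$, and so $|PY_j|\ge\delta_0/2$.

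For independent $x_i,x_i'\sim\gamma$, form

$$X=\bigotimes_{i\le j_2}\nabla^2f(x_i)\otimes\bigotimes_{i\le j_1}\nabla f(x_i').$$

Since $\Sigma_k\succeq\eta P_k$,

$$\mathbb E|\langle Y_j,X\rangle|^2=\big\langle(\Sigma_2^{\otimes j_2}\otimes\Sigma_1^{\otimes j_1})Y_j,\,Y_j\big\rangle\ge\eta^J\delta_0^2/4=:8\delta_1^2 .$$

Here $\delta_1\ge e^{-K^C}$. Also $|\langle Y_j,X\rangle|^2\le2^JJ!$. By reverse Markov, $|\langle Y_j,X\rangle|\ge2\delta_1$ with probability at least $e^{-K^C}$.

**Step 3: An explicit bounded predictor.** The algorithm estimates each factor of $X$ from (8), using $d^2e^{K^C}$ queries, and projects the estimate onto the ball of radius 2. Let $\tilde X$ be the tensor product of these estimates, stored in factored form.

With probability at least $1/2$, we have $|\tilde X-X|\le\delta_1/\sqrt{J!}$. The polynomial $W=\tilde X\cdot H_j$ then satisfies

$$|\mathbb E[y\bar W]|=|\langle Y_j,\tilde X\rangle|\ge\delta_1,\qquad\|W\|^2\le4^JJ! .$$

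Set $B=2\cdot4^JJ!/\delta_1$, and return $\varphi=B^{-1}W\,\mathbf 1_{\{|W|\le B\}}$. The truncation changes the correlation of $W$ by at most $\|W\|^2/B\le\delta_1/2$. Hence $|\mathbb E[y\bar\varphi]|\ge\delta_1/(2B)\ge e^{-K^C}$.

It remains to evaluate $W$. The tensor $H_j(x)$ is a sum over the at most $j!$ partial matchings of its indices. Each matched pair contributes $-I$, and each unmatched index contributes $x$. Every factor of $\tilde X$ has at most two indices, so each contraction splits into paths and cycles. These are computed by matrix multiplication in time $O(jd^3)$. ∎

### D.5 Final proof of Theorem 2

Let $q=\frac12x^\top Ax+b\cdot x+c$ satisfy $|\hat y(q)|\ge\delta$ and $[q]\le R$.

**Step 1: Removing the quadratic part.** Run the algorithm of Proposition 2, and suppose that it succeeds. Put

$$y_1=y\,e^{-ix^\top\hat Ax/2},\qquad r=\tfrac12x^\top A_{\rm small}\,x,\qquad F=\exp\big(i(\tfrac12x^\top A_{\rm low}\,x+b\cdot x)\big).$$

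Then $|\mathbb E[y_1e^{-ir}\bar F]|\ge\delta$ and $\|A_{\rm low}\|_F\le e^{O(\ell)}$.

**Step 2: Linearizing the low-rank error.** The function $F$ depends on $O(\ell^2)$ orthonormal linear forms. Apply Lemma 1 in these coordinates with $\varepsilon=\delta/6$. On the relevant cube, the Lipschitz constant is $e^{O(\ell)}$.

The resulting trigonometric sum has correlation at least $\delta/2$ with $y_1e^{-ir}$. Its coefficients have total modulus $e^{O(\ell^3)}$. One of its terms therefore gives a vector $w$ with $|w|\le e^{O(\ell)}$ and

$$|\hat y_1(w\cdot x+r)|\ge e^{-K},\qquad[r]\le K,\qquad K:=C\ell^3.\tag{9}$$

This step belongs only to the analysis.

**Step 3: Locating the linear phase.** Put $g=y_1e^{-iw\cdot x}$. By (9) and Lemma 3(a), $\|g^{\le J}\|\ge e^{-K}/2$ with $J=O(\ell^9)$. Hence

$$\|Tg\|\ge\delta_2:=2^{-J/2}e^{-K}/2=e^{-O(\ell^9)}.$$

Draw $x_0\sim\gamma$. Since $|Tg|\le1$, with probability at least $\delta_2^2/2$ we have

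$$\Big|\mathbb E_z\Big[y_1\Big(\frac{x_0+z}{\sqrt2}\Big)e^{-iw\cdot z/\sqrt2}\Big]\Big|=|Tg(x_0)|\ge\delta_2/2 .$$

Apply Proposition 1 to $z\mapsto y_1((x_0+z)/\sqrt2)$, with correlation $\delta_2/2$ and radius $e^{O(\ell)}$. Multiply its output by $\sqrt2$. With probability $e^{-O(\ell^{18})}$, the result $\hat w$ satisfies $|\hat w-w|=O(\ell^9)$.

**Step 4: The remaining phase.** Put $y_2=y_1e^{-i\hat w\cdot x}$ and $r'=r+(w-\hat w)\cdot x$. By (9), $|\hat y_2(r')|\ge e^{-K}$, and $[r']=O(\ell^9)$.

Apply Proposition 3 to $y_2$ with parameter $C\ell^9$. If its output is $\varphi_2$, return

$$\varphi(x)=\varphi_2(x)\exp\big(i(\tfrac12x^\top\hat Ax+\hat w\cdot x)\big).$$

Then $\mathbb E[y\bar\varphi]=\mathbb E[y_2\bar\varphi_2]$. Each stage takes time $d^Ce^{\ell^C}$ and succeeds with conditional probability at least $e^{-\ell^C}$. When all stages succeed, $|\mathbb E[y\bar\varphi]|\ge e^{-\ell^C}$. Enlarging $C$ proves the theorem. ∎
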